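# Invariance of Weight Distributions in MLPs Trained on Arbitrarily Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, the equivalent kernel of a wide MLP depends on its centered IID hidden weights only through their variance. This invariance is known to survive training on a fixed number of samples, where updates have bounded rank and individual weights barely move. We remove the restriction on the number of samples. After any fixed number of steps of gradient descent or a spectral variant, all hidden weight distributions with mean $0$, variance $1$ and finite fourth moment give the same kernels and losses, provided the learning rate is stable and pre-activations do not accumulate at a kink. For smooth activations and concentrated high-dimensional data we prove invariance without these provisos, at learning rates where updates have rank proportional to the width and weights move by a constant fraction of their size. In that regime invariance fails for Adam, whose first step already distinguishes Gaussian from binary weights.

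## 1. Introduction

The theory of wide neural networks is mostly written for Gaussian weights, although uniform, truncated and discrete initializations are common. Whether this choice affects what a network learns is a basic question about the scope of the theory.

Before training, the answer is well understood. A wide layer has an equivalent kernel (Neal, 1994), which for ReLUs and Gaussian weights is the Arc-Cosine Kernel (Cho & Saul, 2009). Tsuchida et al. (2018) obtained the same kernel for rotationally-invariant weights and, asymptotically, for IID weights. They left the kernels of trained networks, whose weights are no longer IID, to future work. Golikov & Yang (2022) proved invariance under training when the number of samples is fixed and the width $n$ grows. In that limit a hidden weight of size $n^{-1/2}$ changes by $O(n^{-1})$. Practical networks see far more than $n$ samples, and their weights change substantially.

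In this work the batch size may depend on $n$ in any way. We prove three results.

- **Invariance at every sample size** (Theorem 2). For optimizers that act on the singular values of the gradient, trained kernels and losses do not depend on the hidden weight distribution. The data are arbitrary, subject to a stability hypothesis.
- **Invariance under updates of extensive rank** (Theorem 7). For concentrated data and smooth activations no such hypothesis is needed, up to learning rates $n$ times larger than those of the usual feature learning limit.
- **Failure for Adam** (Theorem 8). With a batch of any size proportional to $n$, the loss after one Adam step depends on the weight distribution.

The depth and the number of steps are fixed throughout, and we obtain no rate of convergence.

## 2. Preliminaries

Consider an MLP with $L$ hidden layers of width $n$, input dimension $d$, output dimension $d'$ and independent initial weight matrices $A^1_0,\dots,A^{L+1}_0$. For $2\le \ell\le L$, the entries of $\sqrt n A_0^\ell$ are IID from a distribution $\mu$ with mean $0$, variance $1$ and finite fourth moment. The first and last matrices have IID $N(0,1/n)$ entries. We keep these two Gaussian because $d$ and $d'$ may be small, in which case no averaging takes place in them. We write $\gamma=N(0,1)$.

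At step $t=0,\dots,T$ the network receives a batch $(X_t,Y_t)$ with $B$ columns. Batches may be reused. Let $J$ be either $I_B$ or the centering matrix $I_B-\mathbf 1\mathbf 1^\top/B$, which gives mean-only batch normalization. The forward and backward passes are

$$
\begin{aligned}
H_t^0&=X_tJ, & Z_t^\ell&=A_t^\ell H_t^{\ell-1},\qquad H_t^\ell=\sigma(Z_t^\ell)J,\\
D_t^{L+1}&=(Z_t^{L+1}-Y_t)J, & D_t^\ell&=\big[\sigma'(Z_t^\ell)\odot\big((A_t^{\ell+1})^\top D_t^{\ell+1}\big)\big]J .
\end{aligned}
$$

Here $\sigma$ is Lipschitz, and $\sigma'$ is bounded and continuous except possibly at $0$. This includes the ReLU and Leaky ReLU. The gradient of $\frac12\|Z_t^{L+1}-Y_t\|_F^2$ in layer $\ell$ is $D_t^\ell(H_t^{\ell-1})^\top$, and the update is

$$
A_{t+1}^\ell=\alpha_t^\ell A_t^\ell-u(M_t^\ell),\qquad M_t^\ell=\rho\sum_{r\le t}\beta^\ell_{tr}\,D_r^\ell(H_r^{\ell-1})^\top. \tag{1}
$$

The constants $\alpha$ and $\beta$ describe weight decay and momentum. The function $u$ is applied to singular values. It is nondecreasing, Lipschitz and differentiable at $0$, with $u(0)=0$. Gradient descent is $u(s)=s$, and spectral clipping is $u(s)=\min(s,1)$. The choice $u(s)=s/\sqrt{s^2+\epsilon}$ is a damped form of the orthogonalized update of Muon (Jordan et al., 2024).

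The quantities $L,T,\sigma,u,\alpha,\beta,\mu$ and a constant $K_0$ are fixed. Everything else may depend on $n$, subject to

$$
d,d'\le K_0n,\qquad 0<\rho B\le K_0,\qquad\text{every column of } X_t,Y_t\text{ has norm at most }K_0\sqrt n. \tag{2}
$$

The data may be random, independently of the weights. Constants $C$ do not depend on $n$ or on the data.

A *field* is a matrix with $B$ columns. Its *type* is input, output or hidden, according to what indexes its rows. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_1$ for the nuclear norm. For fields $V,V'$ of one type, with columns $v_b,v'_b$, put

$$
k_b(V,V')=\frac{v_b\cdot v'_b}{n},\qquad \langle V,V'\rangle=\frac1B\sum_{b=1}^Bk_b(V,V'),\qquad |V|^2=\langle V,V\rangle .
$$

A step with $\alpha=1$ and $\beta=0$ only evaluates the network. After two such steps, $k_b(H^\ell_t,H^\ell_{t+1})$ is the trained kernel at the $b$-th pair of test inputs. The squared error on a sample, divided by $n$, is also a combination of the quantities $k_b$.

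The effective rank of an update is governed by $m=\rho nB$, since $\|\rho DH^\top\|_1\le m|D||H|$. The case $m\asymp1$, with outputs measured in units of $\sqrt n$, is the feature learning limit of Yang & Hu (2021). Condition (2) allows $m$ up to order $n$.

Invariance at initialization was proved for deep networks by Hanin (2023), with rates by Balasubramanian & Ross (2025), Celli (2026) and Giovagnini et al. (2026). Benigni & Péché (2021) treat the spectrum of the untrained kernel with proportionally many samples.

For training, the closest result is that of Golikov & Yang (2022), which assumes a fixed number of samples, smooth nonlinearities and moments of all orders. Yang & Littwin (2023) extend that framework to Adam. Ba et al. (2022) allow proportionally many samples in a two-layer network, for one step of approximately rank one. There is also a parallel theory for message passing algorithms (Bayati et al., 2015; Chen & Lam, 2021; Han, 2025; Lovig et al., 2025; Dwivedi & Kim, 2026). There the random matrix is applied to a bounded or slowly growing number of vectors. In our setting it may be applied to more than $n$ vectors, which is enough to determine every entry.

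We borrow two ideas. Interpolation between weight distributions is used by Chen & Lam and by Golikov & Yang. Multilinear polynomials with small influences underlie the invariance principle of Mossel et al. (2010), and related expansions of iterative algorithms appear in Chizat et al. (2024) and Jones & Pesenti (2024). Our argument shows that training stays in the closure of the symmetric multilinear polynomials, while its derivative along the interpolation stays orthogonal to that closure. It needs no description of the limit.

## 3. Equivalent Kernels for Trained Networks

### 3.1. Kernels After Training

Gradient descent on a least squares problem with design $H$ is stable only if $\rho\|H\|^2\le2$. We ask for a weak form of this condition, and only for Gaussian weights.

**Hypothesis 1.** *In the run with $\mu=\gamma$, for every $\epsilon>0$ there are $K,\delta>0$ such that the following hold with probability at least $1-\epsilon$ for all large $n$.*

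*(a) For each $V\in\{H_t^\ell,D_t^\ell\}$ there is a matrix $\bar V$ with $|V-\bar V|\le\epsilon$ and $\rho\|\bar V\|^2\le K$.*

*(b) If $\sigma'$ is discontinuous, at most a fraction $\epsilon$ of the entries of each hidden $Z_t^\ell$ lie in $[-\delta,\delta]$.*

**Theorem 2.** *Assume Hypothesis 1. If $u$ is unbounded, assume also that for some $K$, all $\|M_t^\ell\|\le K$ with probability tending to $1$, under both $\mu$ and $\gamma$. Train two networks on the same data, one from $\mu$ and one from $\gamma$. Then for any fields $V,V'$ of one type among $X_t,Y_t,Z_t^\ell,H_t^\ell,D_t^\ell$,*

$$
\frac1B\sum_{b=1}^B\big|k_b^\mu(V,V')-k_b^\gamma(V,V')\big|\longrightarrow0\quad\text{in probability.} \tag{3}
$$

The two networks therefore have asymptotically the same training and test losses, and the same kernel at all but a vanishing fraction of the test pairs. Appendix C proves the theorem by approximating training with the programs of the next subsection.

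### 3.2. Kernels for Regular Programs

For $K>0$ define
$$\chi_K(V)=(I+\rho VV^\top/K^2)^{-1}V,$$
which damps the singular values above $K/\sqrt\rho$. A field is *regular* if it is produced by a finite list of the following instructions. The list does not depend on $n$, and types must match in every sum and product.

- **R1.** Take a data matrix.
- **R2.** Form a linear combination of earlier fields, or $VJ$.
- **R3.** Apply a function $\varphi$ entrywise to hidden fields, where $\varphi$ and each of its derivatives is bounded.
- **R4.** Form $\rho^j\chi(V_0)\chi(V_1)^\top\chi(V_2)\cdots\chi(V_{2j-1})^\top\chi(V_{2j})$ with $j\ge0$. Each factor may have its own $K$.
- **R5.** Form $A\chi_K(V)$ or $A^\top\chi_K(V)$, where $A$ is an initial weight matrix.

Let $V^{>K}$ denote $V$ with all entries of absolute value at most $K$ set to $0$.

**Proposition 3.** *Regular fields satisfy (3). A regular hidden field also satisfies, under $\mu$ and under $\gamma$,*

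$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb E\min(|V^{>K}|,1)=0. \tag{4}
$$

*Proof.* We begin with some deterministic estimates. With $\tilde V=\sqrt\rho V/K$, call

$$R=(I+\tilde V\tilde V^\top)^{-1},\qquad R'=(I+\tilde V^\top\tilde V)^{-1},\qquad N=R\tilde V=\tilde VR',\qquad N^\top$$

the *blocks* of $V$. A *spectral map* of a tuple of fields is $\rho^{-1/2}$ times a fixed linear combination of products of their blocks, each product having matching types and the shape of a field. Since $\chi_K(V)=K\rho^{-1/2}N$, instruction R4 is a spectral map. A *smooth map* is a spectral map or an entrywise map as in R3.

The two kinds can be treated together. For spectral maps, put $\|Q\|_*=\sqrt\rho\|Q\|$ and $\tau_K=\chi_K$. For entrywise maps, put $\|Q\|_*=\max|Q_{ib}|$, and let $\tau_K$ apply $x\mapsto x/(1+x^2/K^2)$ to each entry.

**Proposition 4.** *Let $\Psi$ be a smooth map with derivative $\Psi'$.*

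*(a) $\Psi$ is $C$-Lipschitz for $|\cdot|$, with $|\Psi(0)|\le C$ and $\|\Psi(V)\|_*\le C$.*

*(b) $|\langle Q,\Psi(V+\Delta)-\Psi(V)-\Psi'(V)\Delta\rangle|\le C\|Q\|_*|\Delta|^2$.*

*(c) Each component of $(V,F)\mapsto\Psi'(V)^*\tau_K(F)$ is a smooth map.*

*(d) $\|\tau_KF\|_*\le K$, $\ |F-\tau_KF|\le|F|$ and $|\langle F-\tau_KF,Q\rangle|\le\|Q\|_*|F|^2/K$.*

*(e) Restrict the weights to operator norm at most a fixed constant. Then a regular field $V$ has $\|v_b\|\le C\sqrt n$ and is $C$-Lipschitz in the data for the Frobenius norm. A change $\Delta A$ in the weights gives*
$$|\Delta V|\le C\|\Delta A\|,\qquad \sqrt\rho\|\Delta V\|_F\le C\|\Delta A\|_F,\qquad\|\Delta v_b\|\le C\sqrt n\|\Delta A\|_F.$$

This is proved in Appendix A.

*Step 1: reductions.* If (3) or (4) failed, choosing the worst data along a subsequence would give a deterministic counterexample. For (4) this uses monotonicity in $K$. We may therefore fix the data and take all limits in $n$ along an arbitrary free ultrafilter.

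An $n\times n$ matrix of IID centered entries with variance $v^2$ and finite fourth moment has norm $(2v+o(1))\sqrt n$ in probability (Yin et al., 1988). Write $\mu$ as the law of $w_0(g)$ with $g\sim\gamma$. Choose a bounded Lipschitz $w$ such that $w(g)$ has mean $0$ and variance $1$, and $\mathbb E(w(g)-w_0(g))^2\le\epsilon^2$. Replacing $w_0$ by $w$ changes each hidden matrix by at most $3\epsilon$ in operator norm, with probability tending to $1$. Deleting the diagonals, in both runs, changes them by a further $o(1)$. By Proposition 4(e) and the inequality

$$
|V^{>K}|\le2|V-P|+2|P^{>K/2}|, \tag{5}
$$

valid for all $V$ and $P$, it suffices to treat these modified weights.

*Step 2: interpolation and symmetry.* Call each off-diagonal position $e$ of a hidden matrix a *site*. Attach independent Gaussians $g_e,g'_e$ to it, and for $0\le s\le\pi/2$ put

$$W_e=w(g_e)\cos s+g'_e\sin s,\qquad \dot W_e=-w(g_e)\sin s+g'_e\cos s .$$

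Then $W_e$ has mean $0$ and variance $1$, and

$$
\mathbb E\dot W_e=\mathbb E\dot W_eW_e=0. \tag{6}
$$

Write each entry of the first and last matrices as $n^{-1}$ times a sum of $n$ independent standard Gaussians. Each summand is also a site $e$, with value $W_e$ and with $\dot W_e=0$. Every weight matrix now has the form $A=\sum_eW_eA_e$, where $A_e$ is deterministic and $\|A_e\|\le n^{-1/2}$. Its derivative in $s$ is $\dot A=\sum_e\dot W_eA_e$.

The entries are sub-Gaussian, so $\|A\|$ and $\|\dot A\|$ have bounded moments of every order. For a large constant, the event $\mathcal G$ that all matrices at $s=0$ and $s=\pi/2$ have norm below that constant has probability tending to $1$ (Vershynin, 2018, Theorem 4.4.5). We run the program with $\hat A=A\mathbf 1_{\mathcal G}$.

Two kinds of permutation act on the sites and preserve their joint law. One relabels the hidden neurons, in the same way in all layers. The other permutes the $n$ summands just introduced. Call a random field *symmetric* if the first kind permutes its rows accordingly when it is hidden and fixes it otherwise, and the second kind fixes it. Regular fields are symmetric.

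Put $\|V\|_2^2=\mathbb E|V|^2$. For each type, let $\mathcal H$ consist of the sequences of symmetric fields with bounded $\|\cdot\|_2$, modulo those whose norm tends to $0$. With inner product $\lim_n\mathbb E\langle V,V'\rangle$, this is an ultraproduct of Hilbert spaces, and hence a Hilbert space (Heinrich, 1980).

A *polynomial* is such a sequence whose entries are multilinear polynomials in $(W_e)$, of degree bounded in $n$. Let $\mathcal C_s\subset\mathcal H$ be the closure of the polynomials.

**Proposition 5.** *(a) The spaces $\mathcal C_s$ are closed under smooth maps and under multiplication by $\hat A$ and $\hat A^\top$. In particular they contain all regular fields.*

*(b) If $V\in\mathcal C_s$, then $\mathbf 1_{\mathcal G}\dot AV$ and $\mathbf 1_{\mathcal G}\dot A^\top V$ are orthogonal to $\mathcal C_s$.*

This is proved in Appendix B.

*Step 3: derivatives are orthogonal to $\mathcal C_s$.* By Proposition 4(e), each field of the program is a Lipschitz curve $s\mapsto V(s)$ in $\mathcal H$. Lipschitz curves in a Hilbert space are differentiable almost everywhere (Benyamini & Lindenstrauss, 2000, Chapter 5). Fix an $s$ at which all of them are differentiable. We show by induction along the program that

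$$
\dot V(s)\perp\mathcal C_s . \tag{7}
$$

For R1 the derivative is $0$. For R2, note that $\mathcal C_s$ is closed under right multiplication by deterministic matrices of bounded norm.

For R3 and R4, let $U=\Psi(V)$ and $F\in\mathcal C_s$, and put $Q_h=(U(s+h)-U(s))/h$. Apply Proposition 4(b) with $Q=\tau_KF$, divide by $h$, and let $h\to0$. This gives

$$\langle\tau_KF,\dot U\rangle_{\mathcal H}=\langle\Psi'(V)^*\tau_KF,\dot V\rangle_{\mathcal H}=0,$$

because the components of $\Psi'(V)^*\tau_KF$ lie in $\mathcal C_s$ by Propositions 4(c) and 5(a). Since $\|Q_h\|_*\le2C/|h|$, Proposition 4(d) gives

$$|\langle F,\dot U\rangle_{\mathcal H}|=|\langle F-\tau_KF,\dot U\rangle_{\mathcal H}|\le\frac{2C\|F\|_{\mathcal H}^2}{|h|K}+\|F\|_{\mathcal H}\|\dot U-Q_h\|_{\mathcal H}.$$

Let $K\to\infty$ and then $h\to0$.

For R5, we may assume that $U=\chi_K(V)$ is an earlier line of the program. The derivative of $\hat AU$ is $\mathbf 1_{\mathcal G}\dot AU+\hat A\dot U$. The first term is orthogonal to $\mathcal C_s$ by Proposition 5(b). So is the second, since $\hat A^\top\mathcal C_s\subset\mathcal C_s$. Transposes are treated in the same way, which proves (7).

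*Step 4: conclusion.* Let $\Sigma$ be a deterministic diagonal matrix of signs. The function $s\mapsto\langle V(s)\Sigma,V'(s)\rangle_{\mathcal H}$ is Lipschitz, and by (7) its derivative vanishes almost everywhere. Choosing the signs suitably gives

$$\frac1B\sum_b\big|\mathbb Ek_b|_{s=0}-\mathbb Ek_b|_{s=\pi/2}\big|\to0 .$$

By Proposition 4(e), each $k_b$ is bounded, and on $\mathcal G$ it is $Cn^{-1/2}$-Lipschitz in the underlying Gaussians. Extend it from $\mathcal G$ with the same bounds and apply the Gaussian Poincaré inequality. We get $\operatorname{Var}k_b\le C/n+C\,\mathbb P(\mathcal G^c)$ for all $b$, and (3) follows.

For (4), symmetry gives $\mathbb EV_{ib}^2=\mathbb E\|v_b\|^2/n\le C$. Let $P$ be the orthogonal projection of $V$ onto multilinear polynomials of degree at most $j$. Since $V\in\mathcal C_s$, the norm $\|V-P\|_{\mathcal H}$ is small for large $j$. The entries of $P$ have bounded fourth moments by (9) below. Now apply (5). ∎

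## 4. Implications for Practical Networks

### 4.1. Arbitrary Data

At the usual feature learning rate, the stability conditions hold automatically.

**Corollary 6.** *Suppose $\rho\le K_0/(nB)$, and assume Hypothesis 1(b) if $\sigma'$ is discontinuous. Then (3) holds for all data satisfying (2), every batch size and every optimizer (1).*

*Proof.* We have $\rho\|V\|^2\le K_0|V|^2$ and $\|\rho DH^\top\|\le K_0|D||H|$. If the initial weights have bounded norm, induction therefore bounds every $|H_t^\ell|$, $|D_t^\ell|$, $\|M_t^\ell\|$ and $\|A_t^\ell\|$ by a constant. Theorem 2 applies. ∎

### 4.2. Updates of Extensive Rank

High-dimensional data permit much larger steps. We model the data as a Lipschitz image of a Gaussian vector, as in Seddik et al. (2020). This covers inputs from a generator network, labels from a Lipschitz teacher, and denoising problems.

**Theorem 7.** *Let $J$ be the centering matrix and $\rho\le K_0/(n+B)$. Suppose that the $b$-th columns of all the data matrices are jointly given by $f_n(\xi_b)$, where $f_n$ is $K_0$-Lipschitz and $\xi_1,\dots,\xi_B$ are independent standard Gaussian vectors. Then (3) holds in each of the following cases.*

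*(a) $u$ is bounded, and either $\sigma'$ is continuous or Hypothesis 1(b) holds.*

*(b) $u(s)=s$ and $\sigma'$ is Lipschitz.*

Appendix D contains the proof. Fresh batches and repeated passes over the same batch are both allowed. For $B\ge n$ the theorem permits $m\asymp n$. We never use that $\sigma'$ is the derivative of $\sigma$, so both cases apply without Hypothesis 1(b) to a ReLU network whose backward pass smooths the step function over an arbitrarily small fixed window.

### 4.3. Entrywise Optimizers

The proof of Proposition 5 uses the fact that an entry of a field carries only one neuron index. By symmetry, no single weight can then have a large influence on it. An entry of a gradient carries two neuron indices, which single out one weight. An optimizer that applies a nonlinearity to such entries can detect $\mu$.

The first step of Adam (Kingma & Ba, 2015), with its regularizing constant set to $0$, is

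$$
A\leftarrow A-\eta\,n^{-1/2}\operatorname{sign}(\nabla), \tag{8}
$$

where $\nabla$ is the gradient and the sign is taken entrywise.

**Theorem 8.** *Let $L=2$, $\sigma(z)=z$, $d=d'=n$, $Y=0$ and $B/n\to c\in(0,\infty)$, with $J$ the centering matrix. Let the inputs be independent standard Gaussian vectors projected onto the ball of radius $2\sqrt n$. Let $\mathcal L^\mu=|Z^3|^2$ be the training loss after one step (8) on the middle layer. If $\mu$ is uniform on $\{-1,1\}$, then for every sufficiently small fixed $\eta>0$,*
$$\liminf_{n\to\infty}\big(\mathbb E\mathcal L^\gamma-\mathbb E\mathcal L^\mu\big)>0,$$
*and (3) fails.*

By Theorem 7, gradient descent on the same network and data does satisfy (3).

*Proof.* Write $A^2=W/\sqrt n$ and put
$$S=XJX^\top/B,\qquad \Gamma=(A^3)^\top A^3,\qquad \Lambda=A^1S(A^1)^\top.$$
The initial loss is $n^{-2}\operatorname{tr}(W^\top\Gamma W\Lambda)$, whose mean does not depend on $\mu$. The gradient is a positive multiple of $\Gamma W\Lambda$. Expanding the quadratic, the step lowers the loss by

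$$\frac{2\eta}{n^2}\sum_{i,j}|(\Gamma W\Lambda)_{ij}|-r,\qquad0\le r\le\eta^2\|\Gamma\|\|\Lambda\|.$$

The norms of $\Gamma$ and $\Lambda$ have bounded moments of every order.

All entries of $\Gamma W\Lambda$ have the law of $\sum_{k,l}\Gamma_{1k}\Lambda_{l1}W_{kl}$. Let $a$ be the first row of $A^1$. Since $n^{-1}\operatorname{tr}S\to1$ and $n^{-1}\operatorname{tr}S^2\to1+1/c$, we have $\Lambda_{11}\to1$ and $\|Sa\|^2\to1+1/c$ in probability. Given $a$ and $S$, the entries $\Lambda_{l1}$ with $l\ne1$ are IID $N(0,\|Sa\|^2/n)$. Their maximum tends to $0$ and their sum of squares tends to $1+1/c$. The same reasoning applies to $\Gamma$, with $S$ replaced by $I$.

Thus the coefficient of $W_{11}$ tends to $1$. The other coefficients are uniformly small, and their squares sum to $v^2+o(1)$, where $v^2=2(2+1/c)-1$. The Lindeberg CLT and the bound on second moments give

$$\mathbb E|(\Gamma W\Lambda)_{11}|\to\mathbb E\,q(W_{11}),\qquad q(x)=\mathbb E|x+vg|,\quad g\sim\gamma .$$

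With $\Phi$ the Gaussian distribution function, $q'(x)/x=(2\Phi(x/v)-1)/x$ is strictly decreasing for $x>0$. Hence $q(x)$ is a strictly concave function of $x^2$, and $q(1)>\mathbb Eq(g)$. The difference of the expected losses is at least
$$2\eta\big(q(1)-\mathbb Eq(g)\big)-C\eta^2-o(1).$$
The losses have bounded second moments, so their difference cannot tend to $0$ in probability. ∎

The same calculation shows that a gradient step with $\rho=\eta/B$ changes a typical weight by order $\eta n^{-1/2}$. Theorem 7 therefore does reach the regime in which weights move by a constant fraction of their size.

## 5. Conclusion

The equivalent kernel remains independent of the hidden weight distribution under stable training on arbitrarily many samples, even when the trained weights are far from their initial values. In that regime invariance depends on the optimizer. It holds for the spectral updates (1) and can fail for entrywise ones.

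Several questions remain. We have not verified Hypothesis 1(b) for the exact ReLU derivative, and plain gradient descent with that derivative at the largest learning rates is covered only conditionally, by Theorem 2. A quantitative replacement for Step 3 would give rates and allow an explicitly growing number of steps.

## Appendix A. Proof of Proposition 4

For entrywise maps, (a)–(c) follow from Taylor's theorem and the product rule.

For spectral maps, every block has norm at most $1$, and

$$
\begin{aligned}
dR&=-R\,d\tilde V\,N^\top-N\,d\tilde V^\top R,\\
dR'&=-R'\,d\tilde V^\top N-N^\top d\tilde V\,R',\\
dN&=R\,d\tilde V\,R'-N\,d\tilde V^\top N.
\end{aligned}
$$

In particular, $\chi_K$ is $2$-Lipschitz for every $K$. In general, $\Psi'(V)\Delta$ is a fixed linear combination of terms $E\Delta_iE'$ and $E\Delta_i^\top E'$, where $E,E'$ are products of blocks. Every product with the shape of a field contains some $N$, so $\Psi(0)=0$. This proves (a).

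The second derivative is $\sqrt\rho$ times a combination of products with two factors from $\Delta$. Its nuclear norm is at most $C\sqrt\rho\|\Delta\|_F^2$, which proves (b).

The adjoints of the two kinds of first-derivative term send $\chi_K(F)$ to $E^\top\chi_K(F)E'^\top$ and $E'\chi_K(F)^\top E$. Both are spectral maps, which proves (c).

For (d), apply the inequalities $x/(1+x^2/K^2)\le K$ and
$$0\le x-\frac{x}{1+x^2/K^2}\le\min(x,x^2/K),\qquad x\ge0,$$
to the absolute entries of $F$ or to the singular values of $\sqrt\rho F$.

We prove (e) by induction. Instructions R1–R3 are immediate. For R4, the bounds on the whole field follow from (a). Its $b$-th column is $Ev_b$, where $v_b$ is a column of the last argument and $E$ is a constant multiple of a product of blocks. We have $\|E\|\le C$ and $\|\Delta E\|_F\le C\sqrt\rho\max_i\|\Delta V_i\|_F$, which gives the column bounds. For R5 the only new term is $\Delta A\,\chi_K(V)$. It obeys the three bounds because $|\chi_K(V)|\le C$, $\sqrt\rho\|\chi_K(V)\|\le K$, and the columns of $\chi_K(V)$ have norm at most $C\sqrt n$. ∎

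## Appendix B. Proof of Proposition 5

We use hypercontractivity (Mossel et al., 2010, Section 3). A multilinear polynomial $p$ of degree at most $k$, in independent variables with mean $0$, variance $1$ and uniformly bounded fourth moments, satisfies

$$
\mathbb Ep^4\le C_k(\mathbb Ep^2)^2. \tag{9}
$$

By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

**Influences.** Let $P$ be a polynomial of degree at most $k$, or a tuple of them. Write $P=P^e+W_e\partial_eP$, where $P^e$ and $\partial_eP$ do not involve site $e$. Orthogonality of monomials gives

$$\sum_e\mathbb E(\partial_eP_{ib})^2\le k\,\mathbb EP_{ib}^2,\qquad \sum_e\|\partial_eP\|_2^2\le C.$$

By symmetry, $\|\partial_eP\|_2$ is constant on each orbit of sites, and every orbit has at least $n(n-1)$ elements. For hidden $P$, the quantity $\mathbb E(\partial_eP_{ib})^2$ is constant on the orbits of the permutations that fix neuron $i$. These orbits have at least $n-1$ elements, because there are no diagonal sites. Hence

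$$
\|\partial_eP\|_2^2\le\frac C{n^2},\qquad\mathbb E(\partial_eP_{ib})^2\le\frac{k\,\mathbb EP_{ib}^2}{n-1}. \tag{10}
$$

**A criterion.** Let $\Pi_j$ be the orthogonal projection onto multilinear polynomials of degree at most $j$. It commutes with the permutations, so it preserves symmetry. Let $U$ be a square-integrable field. For each site $e$, let $U_e$ not involve $e$, and let $U'_e$ be affine in $W_e$ with coefficients that do not involve $e$. Then

$$
\|U-\Pi_jU\|_2^2\le\frac1j\sum_e\|U-U_e\|_2^2+\sum_e\|U-U'_e\|_2^2. \tag{11}
$$

To see this, complete $\{1,W_e\}$ to an orthonormal basis at each site, and expand $U$ in the product basis. A basis element outside the range of $\Pi_j$ either involves more than $j$ sites, or has a factor other than $1$ and $W_e$ at some site $e$. In the first case its squared coefficient is counted more than $j$ times in the first sum. In the second case it is counted in the second sum.

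**Smooth maps.** These are Lipschitz, so it suffices to show that $U=\Psi(P)\in\mathcal C_s$ for polynomial $P$. Take
$$U_e=\Psi(P^e),\qquad U'_e=\Psi(P^e)+W_e\Psi'(P^e)\partial_eP.$$
The first term of (11) is at most $C/j$. It remains to show that the second tends to $0$ with $n$.

For a spectral map, $\|Q\|_*\le\sqrt m|Q|$, so Proposition 4(b) gives $|U-U'_e|\le C\sqrt m\,W_e^2|\partial_eP|^2$. By (9), (10) and (2),

$$\sum_e\|U-U'_e\|_2^2\le Cm\sum_e\|\partial_eP\|_2^4\le\frac{Cm}{n^2}\to0 .$$

For an entrywise map, $\mathbb EP_{ib}^2$ does not depend on $i$. First set to $0$ the columns of $P$ in which it exceeds $n^{1/4}$. These form a fraction $O(n^{-1/4})$ of all columns and $\varphi$ is bounded, so $U$ is unchanged in $\mathcal H$. By Taylor's theorem, (9) and (10), every entry then satisfies

$$\sum_e\mathbb E(U-U'_e)_{ib}^2\le C\sum_e\mathbb E(\partial_eP_{ib})^4\le\frac{Cn^{1/2}}{n-1}\to0 .$$

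**Weights.** Since $\hat A$ is bounded, it again suffices to treat a polynomial $P$. Hölder's inequality and (9) show that $AP$ has bounded norm and that $\|\hat AP-AP\|_2\to0$. Each term of $AP$ involves at most $k+1$ sites, so the first sum in (11) is not needed when $j=k+1$. As a function of $W_e$, the field $AP$ is affine apart from the term $W_e^2A_e\partial_eP$. Thus

$$\|AP-\Pi_{k+1}(AP)\|_2^2\le C\sum_e\|A_e\partial_eP\|_2^2\le C/n .$$

The same holds for $A^\top$, which proves (a).

**Orthogonality.** By continuity, it suffices to pair $\mathbf 1_{\mathcal G}\dot AV$ with $F$ when $F$ and $V$ are polynomials. Hölder's inequality lets us drop $\mathbf 1_{\mathcal G}$. In the term of $\dot A$ belonging to site $e$, expand $F$ and $V$ in $W_e$. The constant and linear terms vanish by (6), leaving

$$\mathbb E\langle F,\dot AV\rangle=\sum_e\mathbb E[\dot W_eW_e^2]\ \mathbb E\langle\partial_eF,A_e\partial_eV\rangle .$$

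Its absolute value is at most $Cn^{-1/2}\sum_e\|\partial_eF\|_2\|\partial_eV\|_2\le Cn^{-1/2}$. The same holds for $\dot A^\top$, which proves (b). ∎

## Appendix C. Proof of Theorem 2

If $u$ is unbounded, replace it by $u(\min(\cdot,K))$. With probability tending to $1$ this changes neither run, so we may assume that $u$ is bounded.

For a field that is a function of the data and the initial weights, put

$$\mathrm d(V)=\limsup_{n\to\infty}\ \max_{\nu\in\{\mu,\gamma\}}\mathbb E_\nu\min(|V|,1).$$

Call $V$ *tame* if regular fields approximate it arbitrarily well in $\mathrm d$. Tame fields are closed under R2, smooth maps and $\mathrm d$-limits, and their norms $|V|$ are bounded in probability. They satisfy (3) by the Cauchy–Schwarz inequality, and hidden ones satisfy (4) by (5). In particular, (3) with $V'=V$ shows that for tame $V$, the value $\mathrm d(V)$ can be computed in the Gaussian run alone.

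It suffices to prove that every field in training is tame. We use induction in the order of computation, for which three facts are needed.

**Activations preserve tameness.** Let $Z,G$ be tame hidden fields, and let $\varphi(z,g)$ be $\sigma(z)$ or $\sigma'(z)g$. Then $|\varphi|\le C(1+|z|+|g|)$. Given $K\ge1$ and $\epsilon,\delta\in(0,1)$, choose a smooth compactly supported $\tilde\varphi$ that is within $\epsilon$ of $\varphi$ on $[-K,K]^2\setminus\{|z|<\delta\}$. We can do this with a growth bound of the same form, whose constant does not depend on $K,\epsilon,\delta$. Let $\theta$ be a smooth bump that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Then

$$|\varphi(Z,G)-\tilde\varphi(Z,G)|\le\epsilon+C|Z^{>K}|+C|G^{>K}|+CK|\theta(Z/\delta)| .$$

If $\varphi$ is continuous, no strip is removed and the last term is absent. Choose $K$ using (4). The field $\theta(Z/\delta)$ is tame, so when $Z$ is a pre-activation, Hypothesis 1(b) gives $\mathrm d(\theta(Z/\delta))\to0$ as $\delta\to0$. Since $\tilde\varphi(Z,G)$ is tame, so is $\varphi(Z,G)$.

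**Stability transfers from $\gamma$ to $\mu$.** Call a tame field *flat* if $\mathrm d(V-\chi_KV)\to0$ as $K\to\infty$. If $|V-\bar V|\le\epsilon$ and $\rho\|\bar V\|^2\le K_1$, then

$$
|V-\chi_KV|\le3\epsilon+K_1K^{-2}|\bar V|. \tag{12}
$$

For tame $V$, the field $V-\chi_KV$ is tame, so its size can be computed in the Gaussian run. By Hypothesis 1(a), each $H_t^\ell$ or $D_t^\ell$ is therefore flat as soon as it is known to be tame.

**Trained weights map flat fields to tame fields.** Let $V$ be flat. By (1), $A_t^\ell$ is a fixed linear combination of $A_0^\ell$ and of matrices $u(M)$, where $M=\rho\sum_r\beta_rD_rH_r^\top$ and the fields $D_r,H_r$ are already known to be flat. These matrices have bounded norm with probability tending to $1$. We may therefore replace $V$ by $\chi_{K'}V$ for a large fixed $K'$. The field $A_0^\ell\chi_{K'}V$ is tame by R5.

For any matrices $M,M'$ of equal size,

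$$
\|u(M)-u(M')\|_F^2\le\operatorname{Lip}(u)\operatorname{tr}\big[(u(M)-u(M'))^\top(M-M')\big]\le C\|M-M'\|_1 . \tag{13}
$$

For the first inequality, extend $u$ to an odd function and pass to the symmetric dilations of $M$ and $M'$. Expand in their two eigenbases, and use $(u(x)-u(y))^2\le\operatorname{Lip}(u)(u(x)-u(y))(x-y)$. The second inequality holds because $u$ is bounded.

Put $M_K=\rho\sum_r\beta_r\chi_K(D_r)\chi_K(H_r)^\top$. By (13) and $\sqrt\rho\|\chi_{K'}V\|\le K'$,

$$\big|(u(M)-u(M_K))\chi_{K'}V\big|^2\le CK'^2\sum_r\big(|D_r-\chi_KD_r||H_r|+|D_r||H_r-\chi_KH_r|\big).$$

By flatness, this is small in probability for large $K$. Fix such a $K$. The singular values of $M_K$ lie in a fixed interval, on which $u(x)/x$ is continuous. By Weierstrass' theorem there is an odd polynomial $p$ with $|u(x)-p(x)|\le\epsilon x$ on that interval. Then

$$\big|(u(M_K)-p(M_K))\chi_{K'}V\big|\le C\epsilon KK'\sum_r|D_r| .$$

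The field $p(M_K)\chi_{K'}V$ is a linear combination of instructions R4 applied to tame fields, so it is tame. Hence $A_t^\ell V$ is tame. The same argument applies to $(A_t^\ell)^\top V$, and the induction is complete. ∎

## Appendix D. Proof of Theorem 7

Condition on initial weights of bounded operator norm, an event whose probability tends to $1$ in both runs. Let a field $V$ be $a$-Lipschitz in $\xi=(\xi_1,\dots,\xi_B)$ for the Frobenius norm, and suppose that permuting the $\xi_b$ permutes its columns. Then $\mathbb E_\xi V$ has equal columns, so $\mathbb E_\xi VJ=0$. Gaussian concentration shows that $x^\top VJy$ is sub-Gaussian with parameter $a$ for all unit vectors $x,y$. This applies to each entry, and a union bound over nets of the two spheres controls the operator norm. For $r\ge0$,

$$
\mathbb P\big(|(VJ)_{ib}|>ar\big)\le2e^{-r^2/2},\qquad\mathbb P\big(\|VJ\|>Ca(\sqrt{n+B}+r)\big)\le2e^{-r^2}. \tag{14}
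$$

By Proposition 4(e), this applies to regular fields with $a=C$. For them, $\rho\|VJ\|^2\le C$ with probability tending to $1$. By (12), every tame field with $V=VJ$ is flat.

**Case (a).** Every $H_t^\ell$ and $D_t^\ell$ satisfies $V=VJ$. The induction in Appendix C therefore goes through without Hypothesis 1(a).

**Case (b).** Expanding (1) writes training as a finite list of instructions. Each is one of R1, R2, $\sigma(Z)$, multiplication of a centered field by an initial weight matrix or its transpose, or

$$\sigma'(Z)\odot(GJ),\qquad\rho\,(V_0J)(V_1J)^\top(V_2J).$$

Only the last two fail to be Lipschitz. For a large integer $\lambda$, define a truncated run with fields $V_i^\lambda$ as follows. If the $i$-th instruction is of one of these two kinds, clip the entries of $GJ$ at $\lambda_i$, or clip the singular values of the three factors at $\lambda_i/\sqrt\rho$. Both clippings are projections onto convex sets, so every instruction becomes $C\lambda_i^2$-Lipschitz.

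Choose the levels recursively by

$$a_0=1,\qquad\lambda_i=\lambda^{a_{i-1}+1},\qquad a_i=3a_{i-1}+3 .$$

For large $\lambda$, induction shows that $V_i^\lambda$ is $\lambda^{a_i}$-Lipschitz in $\xi$. Thus each $\lambda_i$ exceeds the Lipschitz constant of the field being clipped by a factor of at least $\lambda$. By (14) and $\rho\le K_0/(n+B)$, a given entry is clipped with probability at most $2e^{-\lambda^2/2}$, and some singular value is clipped with probability at most $2e^{-\lambda^2(n+B)/C}$. The entries of these fields have fourth moments at most $\lambda^C$. By the Cauchy–Schwarz inequality, each clipping changes its argument by at most $\lambda^Ce^{-\lambda^2/C}$ in $\|\cdot\|_2$.

An instruction at level $\lambda$ equals the same instruction at level $\lambda+1$, applied to arguments already clipped at level $\lambda$. Therefore

$$\|V_i^{\lambda+1}-V_i^\lambda\|_2\le\lambda^C\Big(\max_{j<i}\|V_j^{\lambda+1}-V_j^\lambda\|_2+e^{-\lambda^2/C}\Big).$$

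By induction on $i$, these differences are summable in $\lambda$, uniformly in $n$. For fixed $n$, the field $V_i^\lambda$ converges pointwise to the untruncated field $V_i$ as $\lambda\to\infty$. It follows that $\mathrm d(V_i-V_i^\lambda)\to0$.

It remains to show that $V_i^\lambda$ is tame for each large fixed $\lambda$. Its entrywise nonlinearities are continuous with linear growth, so the first fact of Appendix C applies. Initial weight matrices act only on centered tame fields, which are flat. With probability tending to $1$ no singular value is clipped, and then each factor $V$ of a triple product has $\rho\|V\|^2\le\lambda_i^2$. Replacing each factor by $\chi_K(V)$ changes the product by at most $C\lambda_i^4K^{-2}\max|V|$ and turns it into an instruction R4. Hence all fields are tame, and (3) follows. ∎

## References

Ba, J., Erdogdu, M.A., Suzuki, T., Wang, Z., Wu, D., and Yang, G. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.

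Balasubramanian, K. and Ross, N. Finite-dimensional Gaussian approximation for deep neural networks: Universality in random weights. arXiv:2507.12686, 2025.

Bayati, M., Lelarge, M., and Montanari, A. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 2015.

Benigni, L. and Péché, S. Eigenvalue distribution of some nonlinear models of random matrices. *Electronic Journal of Probability*, 2021.

Benyamini, Y. and Lindenstrauss, J. *Geometric Nonlinear Functional Analysis*. AMS, 2000.

Celli, L. Wide neural networks with general weights: Convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539, 2026.

Chen, W.-K. and Lam, W.-K. Universality of approximate message passing algorithms. *Electronic Journal of Probability*, 2021.

Chizat, L., Colombo, M., Fernández-Real, X., and Figalli, A. Infinite-width limit of deep linear neural networks. *Communications on Pure and Applied Mathematics*, 2024.

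Cho, Y. and Saul, L.K. Kernel methods for deep learning. *NeurIPS*, 2009.

Dwivedi, R. and Kim, T. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.

Giovagnini, F., Kotitsas, S., and Romito, M. Universality in deep neural networks: An approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

Golikov, E. and Yang, G. Non-Gaussian tensor programs. *NeurIPS*, 2022.

Han, Q. Entrywise dynamics and universality of general first order methods. *Annals of Statistics*, 2025.

Hanin, B. Random neural networks in the infinite width limit as Gaussian processes. *Annals of Applied Probability*, 2023.

Heinrich, S. Ultraproducts in Banach space theory. *Journal für die reine und angewandte Mathematik*, 1980.

Jones, C. and Pesenti, L. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

Jordan, K. et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

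Kingma, D.P. and Ba, J. Adam: A method for stochastic optimization. *ICLR*, 2015.

Lovig, M., Wang, T., and Fan, Z. On universality of non-separable approximate message passing algorithms. arXiv:2506.23010, 2025.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

Neal, R.M. *Bayesian Learning for Neural Networks*. PhD thesis, University of Toronto, 1994.

Seddik, M.E.A., Louart, C., Tamaazousti, M., and Couillet, R. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.

Tsuchida, R., Roosta-Khorasani, F., and Gallagher, M. Invariance of weight distributions in rectified MLPs. *ICML*, 2018.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yang, G. and Hu, E.J. Tensor programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

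Yang, G. and Littwin, E. Tensor programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

Yin, Y.Q., Bai, Z.D., and Krishnaiah, P.R. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 1988.
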